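\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\af}{\mathsf{af}}
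\newcommand{\coh}{\mathsf{coh}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\nv}{\mathsf{v}}
\newcommand{\br}{\bar{\rho}}

\title{The query complexity of predicting quantum channels\\ over any known input distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cE$ be an arbitrary unknown $n$-qubit channel and $\cO$ a fixed bounded observable. We ask how many uses of $\cE$ are needed to learn
\[
\rho\mapsto\Tr(\cO\cE[\rho])
\]
in mean squared error over a known distribution $\cD$ of input states. Chen, de Dios Pont, Hsieh, Huang, Lange, and Li showed that polynomially many suffice at constant error when $\cD$ is a product of single-qubit distributions that are far from classical. They asked what happens for more general distributions.

We answer the query complexity version of this question for every $\cD$, with no assumption on entanglement, independence, or symmetry. First, up to a polynomial change in the error and a factor inverse in the error, the number of queries is the threshold rank of a classical Markov chain, given by the pretty good measurement of $\cD$, after a small fraction of the states is discarded. Second, some constant error requires $2^{\Omega(n)}$ queries if and only if the input carries $\Omega(n)$ classical bits that can be decoded from one copy with constant probability. Third, we determine the optimal error for every query budget, up to universal constant factors, for random examples, for ancilla-free queries, and for fully coherent queries. Our results concern queries and not running time.
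\end{abstract}

\section{Introduction}

Which input states allow us to predict a quantum process about which we know nothing? Suppose that an experimenter can run an $n$-qubit channel $\cE$ and wants to forecast $\Tr(\cO\cE[\rho])$ on fresh inputs $\rho\sim\cD$. If $\cD$ is uniform over the computational basis, she faces an arbitrary truth table and has to read a constant fraction of it.

Huang, Chen, and Preskill~\cite{HCP} discovered that other distributions behave very differently. If $\cD$ is invariant under single-qubit Clifford gates, then $n^{O(\log(1/\epsilon))}$ queries give error $\epsilon$, however complicated the channel is. Chen, de Dios Pont, Hsieh, Huang, Lange, and Li~\cite{CDHHLL} extended this to all products of distributions on the Bloch sphere that are bounded away from being supported on two antipodal points. Among such product distributions, then, only the classical ones are hard. They also showed that noisy codewords of a good code form a hard distribution, and they left open what happens between these two cases.

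Both positive results approximate the target by a low-degree function of the qubits. A general ensemble of entangled states has no notion of degree. It is also unclear that approximation by a fixed linear space is the right tool in general: parities, for example, are learnable from $O(n)$ examples but have no such approximation of subexponential dimension. This leaves the following question.

\begin{center}
\emph{For which distributions can every quantum channel be predicted from few queries,\\ and is classical information in the input the only obstacle?}
\end{center}

We give a criterion that applies to all distributions. Throughout, $\cD$ is known to the learner, $\cO$ is scaled so that its extreme eigenvalues are $\pm1$, and the \emph{error} of a learner with hypothesis $h$ is the expected value of $\E_{\rho\sim\cD}(h(\rho)-\Tr(\cO\cE[\rho]))^2$. The weakest learners we consider see only \emph{random examples} from $\cD$. \emph{Ancilla-free} learners choose their input states adaptively. \emph{Coherent} learners are arbitrary quantum algorithms that call $\cE$. Section~\ref{sec:access} has the definitions.

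The criterion measures how well one copy of $\rho$ reveals its own identity. Let $\br=\E\rho$ and
\[
K(\rho,\rho')=\Tr\bigl(\rho\,\br^{-1/2}\rho'\,\br^{-1/2}\bigr).
\]
The pretty good measurement of $\cD$, applied to $\rho$, returns a guess $\rho'$ with law $K(\rho,\rho')\,\cD(d\rho')$. This is a reversible Markov chain, and we also write $K$ for its transition operator on $L^2(\cD)$. For a measurable set $\cX$ of states let $K_\cX=\one_\cX K\one_\cX$. The \emph{robust threshold rank} of $\cD$ is
\[
\rk_\eta(\cD)=\min_{\cX:\ \cD(\cX)\ge1-\eta}\ \#\{\text{eigenvalues of $K_\cX$ larger than $\eta$}\}.
\]

\begin{theorem}[Which distributions are predictable]\label{thm:rank}
Let $\cD$ be any known distribution over $n$-qubit states, let $\eta\in(0,1/3)$, and let $k=\rk_\eta(\cD)$.
\begin{enumerate}
\item[(i)] Every channel can be predicted to error $3\eta$ from $\lceil k/\eta\rceil$ random examples. The hypothesis is a linear combination of at most $k$ fixed functions, and its coefficients are sample averages.
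\item[(ii)] Any coherent learner that predicts every channel to error $\eta^3/280$ makes at least $k$ queries.
\end{enumerate}
\end{theorem}

Thus polynomially many queries suffice at every constant error exactly when $\rk_\eta(\cD)$ is polynomial for every constant $\eta$. Whenever any quantum learner succeeds with so few queries, so does an analogue of the low-degree algorithm.

\begin{remark}
If $\cD$ is the $n$-th power of a single-qubit distribution, then $K=K_1^{\otimes n}$ is a noise operator. When $K_1$ has second eigenvalue $\kappa<1$, counting eigenvalues gives $\rk_\eta(\cD)\le(3n+1)^{\log(1/\eta)/\log(1/\kappa)}$. We have $\kappa=1$ exactly when the chain $K_1$ is disconnected, that is, when the ensemble consists of two orthogonal states. This is the dichotomy of~\cite{CDHHLL}.
\end{remark}

Our second result shows that all exponentially hard distributions are hard for the same reason as the code example of~\cite{CDHHLL}. Say that $\cD$ \emph{carries $\ell$ classical bits with success probability $p$} if there are disjoint sets $S_1,\dots,S_L$ of states, each with $\cD(S_a)\le2^{-\ell}$, and a measurement that, given one copy of $\rho\sim\cD$, outputs an index $a$ with $\rho\in S_a$ with probability at least $p$.

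\begin{theorem}[Exponential hardness is classical]\label{thm:code}
Let $\cD_n$ be known distributions over $n$-qubit states, with $n$ ranging over an infinite set. In each of the three access models, the following are equivalent.
\begin{enumerate}
\item[(a)] There are constants $\epsilon,\alpha>0$ such that, for all large $n$, predicting every channel to error $\epsilon$ over $\cD_n$ takes at least $2^{\alpha n}$ queries.
\item[(b)] There are constants $p,\alpha'>0$ such that, for all large $n$, $\cD_n$ carries $\alpha'n$ classical bits with success probability $p$.
\end{enumerate}
\end{theorem}

In particular, if no subsequence satisfies (b), then $2^{o(n)}$ random examples predict any channel to any constant error.

\paragraph{The optimal error.}
The lower bounds in both theorems come from a sharper result. Let $R^\ex_m$, $R^\af_m$ and $R^\coh_m$ be the smallest worst-case errors achievable with $m$ queries in the three models. Fix an orthonormal basis $u_1,\dots,u_r$ of the space of functions $\rho\mapsto\Tr(H\rho)$ in $L^2(\cD)$, and put $A_j=\E[u_j(\rho)\rho]$. For any $r$-tuple $B$ of Hermitian matrices define
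\begin{gather*}
\nb(B)=\max_{H=H^\dagger,\ \|H\|_\op\le1}\Bigl(\sum_j\Tr(B_jH)^2\Bigr)^{1/2},
\qquad
\nv_\coh(B)=\Tr\Bigl[\Bigl(\sum_jB_j^2\Bigr)^{1/2}\Bigr],\\
\nv_\af(B)=\min\Bigl\{\sum_i\|x_i\|_2:\ B_j=\sum_ix_{ij}\psi_i\text{ for all $j$, with $x_i\in\R^r$ and $\psi_i$ pure states}\Bigr\}.
\end{gather*}
For $\bullet\in\{\af,\coh\}$ consider the convex program
\begin{equation}\label{eq:Lambda}
\Lambda^\bullet_m=\min_B\Bigl\{\nb(A-B)^2+\frac{\nv_\bullet(B)^2}{m}\Bigr\},
\end{equation}
whose size does not depend on $m$. Finally, let $w_k$ be the smallest mean squared error to which one space of at most $k$ dimensions approximates all possible targets (Definition~\ref{def:width}).

\begin{theorem}[Optimal error for every distribution]\label{thm:risk}
There is a universal constant $c>0$ such that, for every $n$, every known distribution $\cD$ over $n$-qubit states and every $m\ge1$,
\begin{gather*}
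\tfrac1{70}\Lambda^\coh_m\le R^\coh_m\le2\Lambda^\coh_m,\qquad\qquad
\tfrac1{70}\Lambda^\af_m\le R^\af_m\le\Lambda^\af_m,\\
c\,\min_{k\ge0}\Bigl(w_k+\frac km\Bigr)\le R^\ex_m\le\min_{k\ge0}\Bigl(w_k+\frac km\Bigr).
\end{gather*}
The upper bounds come from non-adaptive protocols.
\end{theorem}

So adaptivity never lowers the worst-case error by more than a constant factor. The program can sometimes be solved by hand. If $\cD$ is invariant under Pauli conjugation, as the distributions of~\cite{HCP} are, then $R_m^\coh$ is within constant factors of the average of the $m$ largest Pauli second moments $\E\Tr(P\rho)^2$ (Corollary~\ref{cor:pauli}).

\begin{remark}[Scope]
Unlike the algorithms of~\cite{HCP,CDHHLL}, our protocols are not claimed to be time efficient, and they use knowledge of $\cD$. The learner in Theorem~\ref{thm:rank} is efficient whenever $k$ is polynomial and its features can be evaluated efficiently. The lower bounds are for the class of all channels, and structured classes can be easier.
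\end{remark}

\paragraph{Hard instances from duality.}
For an arbitrary $\cD$ there is no natural candidate for a hard family of channels. We extract one from an optimal dual solution of~\eqref{eq:Lambda}. That solution gives a Gaussian matrix $G$ with $\E G^2\preceq I$, together with directions that matter for prediction but about which each query reveals little. The obstacle is that $\|G\|_\op$ can be of order $\sqrt n$, so rescaling $G$ into an observable would lose a factor of $n$ in the error.

We use the observable $\frac12\sin(G/2)$ instead. Up to scaling, its derivative is an average of maps $X\mapsto UXU'$ with $U,U'$ unitary, and such maps do not increase our bounds on the information gained per query. On average over $G$ the same derivative is within $1/2$ of the identity in all the relevant norms, so half of the dual value survives.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:rank} and~\ref{sec:code} prove Theorems~\ref{thm:rank} and~\ref{thm:code}, using one inequality that is established later. Section~\ref{sec:upper} gives the protocols for Theorem~\ref{thm:risk}. Section~\ref{sec:lower} proves its lower bounds and the postponed inequality.

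\subsection{Related work}

\paragraph{Predicting and learning channels.}
Besides~\cite{HCP,CDHHLL}, the closest work is that of Huang, Kueng, and Preskill~\cite{HKP}. For any class of channels and any input distribution, they bound the query complexity above and below by logarithms of packing numbers of the target class. Their bounds differ by the number of output qubits times $O(1/\epsilon)$, which already limits the advantage of coherent learners over random examples. Their learner searches a net, and their result does not say which distributions have small nets. For the class of all channels, we identify those distributions, replace the search by a linear estimator, and obtain matching bounds in each model.

Parallel queries are known to be optimal for full channel tomography~\cite{MB,CO}. Finite-sample channel estimation can also be written as a convex program over strategies, whose size grows exponentially with the number of queries~\cite{MKSEF}.

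\paragraph{Statistics and metrology.}
In Gaussian noise, linear estimators are known to be nearly minimax over hyperrectangles~\cite{DLM}, and up to logarithmic factors over sets that include operator norm balls~\cite{JN}. Our query lower bound is a van Trees argument~\cite{GL}. Lemma~\ref{lem:CR} is an instance of the purification bound for adaptive protocols of Albarelli and Demkowicz-Dobrza\'nski~\cite{AD}. Lemma~\ref{lem:joint} is the mean squared error bound of Mishra, Lami, and Wilde~\cite{MLW}, combined with the minimax theorem as in~\cite{GPSTW}. We prove both in the form we need. The pretty good measurement is studied in~\cite{HW,BK}, and the second eigenvalue of $K$ is the square of Beigi's maximal correlation~\cite{Beigi} between a state and its description.

\paragraph{Threshold rank and normed spaces.}
Lemma~\ref{lem:sse} adapts the argument of Arora, Barak, and Steurer~\cite{ABS} that many large eigenvalues force a small non-expanding set. Lemma~\ref{lem:packing} is a comparison of widths and packing numbers of the kind studied in the theory of weak cotype~2~\cite{MP}, and we do not claim it as a new fact about normed spaces. Its proof uses a change of density in the spirit of Lewis~\cite{Lewis}, applied to the form $\Tr(\sigma H^2)$ that appears with $\sigma=\br$ in~\cite{CDHHLL}. Making a Gaussian matrix series bounded while keeping most of its linear part is an idea from proofs of the noncommutative Khintchine inequality~\cite{HM}.

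\section{Preliminaries}\label{sec:prelim}

\subsection{Observables and widths}

Let $N=2^n$, and let $\B$ be the set of $N\times N$ Hermitian matrices with $\|H\|_\op\le1$. The distribution $\cD$ is any Borel probability measure on density matrices. Inverses are taken on the support. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2(\cD)$, and $P_U$ is the orthogonal projection onto a subspace $U$.

Write $f_H(\rho)=\Tr(H\rho)$. The target of the learner is $f_H$ with $H=\cE^\dagger[\cO]\in\B$, and it satisfies $|f_H|\le1$. The functions $f_H$ with $H$ Hermitian form a space $\cL$ with orthonormal basis $u_1,\dots,u_r$. For a tuple $B$ we write $B(H)=(\Tr(B_jH))_{j\le r}$, so that $A(H)$ is the coordinate vector of $f_H$. For $x\in\R^r$ we write $x\otimes H$ for the tuple $(x_jH)_{j\le r}$.

\begin{definition}[Width and dimension]\label{def:width}
The squared Kolmogorov widths of $\cD$, and its dimension at error $\epsilon$, are
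\[
w_k=\min_{U\subseteq L^2(\cD),\ \dim U\le k}\ \max_{H\in\B}\ \dist(f_H,U)^2,
\qquad d(\epsilon)=\min\{k:w_k\le\epsilon\}.
\]
\end{definition}

Projecting $U$ onto $\cL$ does not increase these distances, so the minimum exists by compactness. We have $w_0=1$ and $w_r=0$.

\subsection{Access models}\label{sec:access}

A learner uses $\cE$ at most $m$ times and outputs a function $h$ of the classical description of a state.
\begin{itemize}
\item With \emph{random examples}, the inputs are independent draws $\rho_1,\dots,\rho_m\sim\cD$. The learner sees their descriptions and measures one copy of each $\cE[\rho_l]$.
\item With \emph{ancilla-free queries}, the learner chooses each $n$-qubit input state on the basis of earlier outcomes, and then measures the output.
\item With \emph{coherent queries}, the learner has unlimited quantum memory and performs arbitrary operations between calls to $\cE$.
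\end{itemize}
In each model $R_m$ is the infimum over learners of the supremum over channels of the error. Since $\cD$ is known, $R_m^\coh\le R_m^\af\le R_m^\ex$.

\begin{fact}[Reduction to one output bit]\label{fact:bit}
In each model, the problem is equivalent to learning $f_H$, for unknown $H\in\B$, from the channel that performs the measurement $\{(I+yH)/2\}_{y=\pm1}$ and returns only $y$.
\end{fact}

\begin{proof}
Following $\cE$ by the measurement $\{(I\pm\cO)/2\}$ gives this channel with $H=\cE^\dagger[\cO]$. Conversely, following this channel by the preparation of an eigenvector of $\cO$ with eigenvalue $y$ gives a channel with $\cE^\dagger[\cO]=H$.
\end{proof}

We use this form of the problem from now on. Projecting $h$ onto the compact convex set $\{f_H:H\in\B\}$ does not increase the error. In lower bounds we may therefore assume that the output is a bounded vector $\hat c\in\R^r$, with error $\E\|\hat c-A(H)\|_2^2$.

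\subsection{The pretty good measurement}

\begin{fact}\label{fact:pgm}
The kernel $K$ is symmetric and nonnegative, and $K1=1$. Moreover:
\begin{enumerate}
\item[(a)] $K$ is positive semidefinite, has finite rank, and has trace at most $N$.
\item[(b)] If $|h|\le1$, then $Kh=f_H$ for some $H\in\B$.
\item[(c)] For all $u\in L^2(\cD)$ and Hermitian $Z$, we have $\langle u,f_Z\rangle^2\le\langle u,Ku\rangle\Tr(\br Z^2)$.
\end{enumerate}
\end{fact}

\begin{proof}
The matrices $\br^{-1/2}\rho'\br^{-1/2}$ are positive and average to the projector onto the support of $\br$. This gives the first sentence, and (b) with $H=\E[h(\rho')\br^{-1/2}\rho'\br^{-1/2}]$.

Next, $K$ is the Gram kernel of the matrices $\phi(\rho)=\br^{-1/4}\rho\br^{-1/4}$. For Hermitian $X,Y$ we have $\Tr(XYXY)\le\Tr(X^2Y^2)$. Hence $\Tr K=\E K(\rho,\rho)\le\E\Tr(\rho^2\br^{-1})\le\E\Tr(\rho\br^{-1})\le N$, which proves (a). For (c), write $\langle u,f_Z\rangle=\Tr(\E[u\phi]\cdot\br^{1/4}Z\br^{1/4})$ and apply Cauchy--Schwarz followed by the same trace inequality.
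\end{proof}

The proof applies equally to labeled ensembles in which different labels may share a state. We also use the following classical theorem.

\begin{fact}[Little Grothendieck theorem; see {\cite[Section 5]{Pisier}}]\label{fact:GT}
Let $\Omega$ be a compact metric space, and let $F$ be a bounded linear map from the real space $C(\Omega)$ to a real Hilbert space. There is a probability measure $\nu$ on $\Omega$ such that $\|Fh\|^2\le\frac\pi2\|F\|^2\int h^2\,d\nu$ for all $h\in C(\Omega)$.
\end{fact}

\section{Warm-up: widths and threshold rank}\label{sec:rank}

Theorem~\ref{thm:rank} follows from two lemmas. The first ties the error to the widths, and the second ties the widths to the chain $K$.

\begin{lemma}\label{lem:width}
For all $m\ge1$ and $k\ge0$, we have $R^\ex_m\le w_k+k/m$ and $w_m\le140R^\coh_m$.
\end{lemma}

\begin{proof}
Let $v_1,v_2,\dots$ be an orthonormal basis of a space $U$ attaining $w_k$. Given examples $(\rho_l,y_l)$, output $\sum_j\hat c_jv_j$ with $\hat c_j=\frac1m\sum_ly_lv_j(\rho_l)$. Each $\hat c_j$ has mean $\langle v_j,f_H\rangle$ and variance at most $1/m$. So the error is at most $\dist(f_H,U)^2+k/m$.

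The second inequality is proved at the end of Section~\ref{sec:querylb}, which does not rely on this section or the next.
\end{proof}

\begin{lemma}\label{lem:rank}
For $\eta\in(0,1)$, we have $d(2\eta)\le\rk_\eta(\cD)\le d(\eta^3/2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}, using Lemma~\ref{lem:rank}]
With $k=\rk_\eta(\cD)$ we have $w_k\le2\eta$, so the estimator of Lemma~\ref{lem:width} proves (i). For (ii), a learner with no queries has error at least $1$ for one of $H=\pm I$. If $m\ge1$ and $R_m^\coh\le\eta^3/280$, then $w_m\le\eta^3/2$, and so $m\ge d(\eta^3/2)\ge k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\cX$ attain $\rk_\eta(\cD)$, and let $U$ be spanned by the eigenfunctions of $K_\cX$ with eigenvalue above $\eta$. For $H\in\B$ put $u=(I-P_U)\one_\cX f_H$. This function is supported on $\cX$ and orthogonal to $U$. By Fact~\ref{fact:pgm}(c),
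\[
\|u\|^2=\langle u,f_H\rangle\le\langle u,K_\cX u\rangle^{1/2}\le\sqrt\eta\,\|u\|.
\]
Therefore $\dist(f_H,U)^2\le\|u\|^2+\cD(\cX^c)\le2\eta$, which is the first inequality.

For the second, let $k=d(\eta^3/2)$ and let $U$ attain $w_k$. Let $\Omega$ be the support of $\cD$, and put $F=(I-P_U)K$. By Fact~\ref{fact:pgm}(b), the squared norm of $F:C(\Omega)\to L^2(\cD)$ is at most $\eta^3/2$. Fact~\ref{fact:GT} gives a probability measure $\nu$ with
\[
\|Fh\|^2\le\frac\pi4\,\eta^3\int h^2\,d\nu .
\]
This extends to bounded Borel $h$, because continuous functions are dense in $L^2(\nu+\cD)$.

Let $\cX$ be the set on which the absolutely continuous part of $\nu$ has density at most $1/\eta$ with respect to $\cD$, with a $\cD$-null set carrying the singular part removed. By Markov's inequality, $\cD(\cX)\ge1-\eta$. For $h$ supported on $\cX$ we get $\|Fh\|\le\eta\|h\|$. Thus
\[
K_\cX=\one_\cX P_UK\one_\cX+\one_\cX F\one_\cX
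\]
is the sum of an operator of rank at most $k$ and one of norm at most $\eta$. It has at most $k$ eigenvalues above $\eta$.
\end{proof}

\section{Finding classical information in a hard distribution}\label{sec:code}

In this section we prove Theorem~\ref{thm:code}. The quantity $\langle\one_S,K\one_S\rangle$ is the probability that both $\rho$ and the guess of the pretty good measurement lie in $S$. We will show that a large threshold rank produces a small set $S$ for which this is comparable to $\cD(S)$. Robustness of the rank lets us remove $S$ and repeat.

\begin{lemma}\label{lem:sse}
Suppose that $K_\cX$ has at least $k\ge1$ eigenvalues above $\eta$. Let $t\ge1$ be an integer with $\eta^{2t}\ge k^{-1/2}$, and put $\lambda=N^{-1/t}$. Then there is $S\subseteq\cX$ with
\begin{equation}\label{eq:good}
0<\cD(S)\le\frac{32}{\lambda^3\sqrt k}
\qquad\text{and}\qquad
\langle\one_S,K\one_S\rangle\ge\frac{\lambda^2}{16}\,\cD(S).
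\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:code}, using Lemma~\ref{lem:sse}]
The models are nested. It is enough to derive (b) from hardness for random examples, and to derive hardness for coherent queries from (b).

Assume (a) for random examples. We may take $\epsilon<1$, and we put $\eta=\epsilon/3$. By Theorem~\ref{thm:rank}(i), $\rk_\eta(\cD_n)\ge k:=2^{\alpha n/2}$ for large $n$. Take $t=\lfloor\alpha n/(8\log_2(1/\eta))\rfloor$. Then $\eta^{2t}\ge k^{-1/2}$, and $\lambda=2^{-n/t}\ge\eta^{16/\alpha}$ for large $n$.

Choose a maximal family of disjoint sets satisfying~\eqref{eq:good}. It is countable, as its members have positive measure. Its union has measure greater than $\eta$, since otherwise Lemma~\ref{lem:sse} would apply to the complement. Keep finitely many members $S_1,\dots,S_L$ of total measure greater than $\eta$. For large $n$, each has measure at most $2^{-\alpha n/5}$. Now apply the pretty good measurement and output the index of the set containing the guess, or any index if there is none. This succeeds with probability at least
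\[
\sum_a\langle\one_{S_a},K\one_{S_a}\rangle\ge\frac{\eta\lambda^2}{16}\ge\frac{\eta^{1+32/\alpha}}{16},
\]
which proves (b).

Conversely, assume (b), with sets $S_a$ of measure at most $q=2^{-\alpha'n}$ and measurement $\{\Pi_a\}$. For independent uniform signs $s_a$, put $u=\sum_as_a\one_{S_a}$ and $H=\sum_as_a\Pi_a\in\B$. Then $\E_s\langle u,f_H\rangle=\sum_a\langle\one_{S_a},f_{\Pi_a}\rangle\ge p$. Let $k=d(p^2/4)$ and let $U$ attain $w_k$. Since $\|u\|\le1$ and $\|f_H\|\le1$,
\[
\langle u,f_H\rangle\le\|P_Uu\|+p/2 .
\]
The functions $\one_{S_a}$ are orthogonal with squared norms at most $q$, so $\E_s\|P_Uu\|^2=\sum_a\|P_U\one_{S_a}\|^2\le qk$. It follows that $k\ge p^2/(4q)$. By Lemma~\ref{lem:width}, error $p^2/560$ requires at least $p^22^{\alpha'n}/4$ coherent queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sse}]
Let $a_j=\Tr K_\cX^j$. We have $a_1\le N$ by Fact~\ref{fact:pgm}(a), and $a_{2t}\ge k\eta^{2t}\ge\sqrt k\ge1$. Since $K_\cX$ is positive semidefinite, the ratios $a_{j+1}/a_j$ are nondecreasing. Hence
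\[
\frac{a_{2t+1}}{a_{2t}}\ge\Bigl(\frac{a_{2t}}{a_1}\Bigr)^{1/(2t-1)}\ge\lambda .
\]
For a state $z$, let $v_z$ be the row at $z$ of the kernel of $K_\cX^t$. It is nonnegative, is supported on $\cX$, and has mean at most $1$. Averaging over $z\sim\cD$ gives $\E_z\|v_z\|^2=a_{2t}$ and $\E_z\langle v_z,Kv_z\rangle=a_{2t+1}$. So some $v=v_z$ satisfies $\langle v,Kv\rangle-\frac\lambda2\|v\|^2\ge\frac\lambda2\sqrt k$. As $K$ is a contraction,
\[
\langle v,Kv\rangle\ge\tfrac\lambda2\|v\|^2\qquad\text{and}\qquad\|v\|^2\ge\tfrac\lambda2\sqrt k .
\]

We round $v$ to a level set $S_\theta=\{v^2>\theta\}$. Let $(\rho,\rho')$ be one step of the stationary chain, and let $v_-\le v_+$ be the values $v(\rho),v(\rho')$ in increasing order. Then $\E v_-v_+=\langle v,Kv\rangle$ and $\E v_+^2\le2\|v\|^2$. By Cauchy--Schwarz,
\[
\int_0^\infty\langle\one_{S_\theta},K\one_{S_\theta}\rangle\,d\theta=\E v_-^2\ge\frac{\langle v,Kv\rangle^2}{2\|v\|^2}\ge\frac{\lambda^2}8\|v\|^2 .
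\]
Define $\theta_0$ by $\sqrt{\theta_0}=\lambda^2\|v\|^2/16$. The range $\theta<\theta_0$ contributes at most $\E\min(v^2,\theta_0)\le\sqrt{\theta_0}\,\E v\le\sqrt{\theta_0}$. Therefore
\[
\int_{\theta_0}^\infty\langle\one_{S_\theta},K\one_{S_\theta}\rangle\,d\theta\ge\frac{\lambda^2}{16}\|v\|^2\ge\frac{\lambda^2}{16}\int_{\theta_0}^\infty\cD(S_\theta)\,d\theta .
\]
So some $S_\theta$ with $\theta\ge\theta_0$ has positive measure and satisfies the second part of~\eqref{eq:good}. Markov's inequality gives $\cD(S_\theta)\le1/\sqrt{\theta_0}\le32/(\lambda^3\sqrt k)$.
\end{proof}

\section{Optimal learning protocols}\label{sec:upper}

We now prove the upper bounds of Theorem~\ref{thm:risk}. Random examples were handled in Lemma~\ref{lem:width}. In the query models, we take a minimizer $B$ of~\eqref{eq:Lambda} and estimate $B(H)$ in place of $A(H)$. The two terms of~\eqref{eq:Lambda} then bound the squared bias and the variance. The coherent protocol involves observables that do not commute, and the next lemma measures them together at the cost of a factor of two.

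\begin{lemma}[Joint measurement~\cite{MLW,GPSTW}]\label{lem:joint}
Let the finite-dimensional states $\omega_\theta$ and the vectors $c(\theta)\in\R^r$ depend continuously on $\theta$ in a compact metric space. Suppose that Hermitian $Z_1,\dots,Z_r$ satisfy $\sum_j\Tr[\omega_\theta(Z_j-c_j(\theta))^2]\le\Lambda$ for all $\theta$. Then for every $\delta>0$ there is a measurement whose outcome $\hat c$ satisfies $\E\|\hat c-c(\theta)\|_2^2\le2\Lambda+\delta$ on every $\omega_\theta$.
\end{lemma}

\begin{proof}
We consider measurements that guess a parameter $\theta'$ and output $c(\theta')$. Their errors are equicontinuous in $\theta$, so it suffices to achieve $2\Lambda$ on an arbitrary finite set of parameters. By the minimax theorem, it then suffices to achieve $2\Lambda$ on average over any given prior on that set.

Use the pretty good measurement of the prior, with chain $K$ and mean state $\bar\omega$. Fact~\ref{fact:pgm}(c) for this ensemble gives $2\langle c_j,f_{Z_j}\rangle\le\langle c_j,Kc_j\rangle+\Tr(\bar\omega Z_j^2)$. Hence
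\begin{align*}
\E(c_j(\theta')-c_j(\theta))^2&=2\bigl(\|c_j\|^2-\langle c_j,Kc_j\rangle\bigr)\\
&\le2\bigl(\|c_j\|^2-2\langle c_j,f_{Z_j}\rangle+\Tr(\bar\omega Z_j^2)\bigr)
=2\,\E\Tr[\omega_\theta(Z_j-c_j(\theta))^2].
\end{align*}
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:risk}]
Let $B$ attain~\eqref{eq:Lambda} and put $\gamma=\nv_\bullet(B)$. If $B=0$, output zero. Assume now that $B\ne0$.

\emph{Ancilla-free queries.} Write $B=\sum_ix_i\otimes\psi_i$ with $\sum_i\|x_i\|_2=\gamma$. Choose $i$ with probability $\|x_i\|_2/\gamma$, query $\psi_i$, and record $y\gamma x_i/\|x_i\|_2$. This vector has mean $B(H)$ and norm $\gamma$. The average of $m$ independent copies has error at most $\nb(A-B)^2+\gamma^2/m$.

\emph{Coherent queries.} Let $\tau=\gamma^{-1}(\sum_jB_j^2)^{1/2}$. This is a density matrix whose support contains that of each $B_j$, and
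\begin{equation}\label{eq:tau}
\sum_j\Tr(B_j\tau^{-1}B_j)=\Tr(\tau^{-1}\gamma^2\tau^2)=\gamma^2 .
\end{equation}
Prepare $|\tau\rangle=\sum_a\tau^{1/2}|a\rangle\otimes|a\rangle$ and query its first half. Let $\omega_H$ be the joint state of the output bit $y$ and the second half. On this system consider
\[
Z_j=y\otimes(\tau^{-1/2}B_j\tau^{-1/2})^{\top}.
\]
The identity $\langle\tau|X\otimes Y^\top|\tau\rangle=\Tr(\tau^{1/2}X\tau^{1/2}Y)$ shows that $Z_j$ has mean $\Tr(B_jH)$ and second moment $\Tr(B_j\tau^{-1}B_j)$. Make $m$ such queries in parallel, and let $\bar Z_j$ be the average of $Z_j$ over the copies. By~\eqref{eq:tau},
\[
\sum_j\Tr\bigl[\omega_H^{\otimes m}(\bar Z_j-\Tr(A_jH))^2\bigr]\le\nb(A-B)^2+\gamma^2/m=\Lambda_m^\coh .
\]
Lemma~\ref{lem:joint}, with $\theta=H\in\B$, gives $R_m^\coh\le2\Lambda_m^\coh$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Section~\ref{sec:querylb} treats the two query models together, and Section~\ref{sec:exlb} treats random examples. Section~\ref{sec:pauli} evaluates the bounds for a symmetric family.

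\subsection{Lower bounds for adaptive queries}\label{sec:querylb}

We pair tuples by $\langle B,V\rangle=\sum_j\Tr(B_jV_j)$ and mark dual norms with a star. For a tuple $C$ of arbitrary $N\times N$ matrices, let $\|C\|_\col=\|\sum_jC_j^\dagger C_j\|_\op^{1/2}$. This is the operator norm of the block column with entries $C_j$.

\begin{fact}[Dual norms]\label{fact:dual}
The unit ball of $\nb^*$ is the convex hull of $\{x\otimes H:\|x\|_2\le1,\ H\in\B\}$. Also
\[
\nv_\af^*(V)=\max_{\|x\|_2\le1}\Bigl\|\sum_jx_jV_j\Bigr\|_\op,\qquad
\nv_\coh^*(V)=\min\bigl\{\|C\|_\col:V_j=\tfrac12(C_j+C_j^\dagger)\text{ for all }j\bigr\}.
\]
As a function of $A$, the quantity $\sqrt{\Lambda^\bullet_m}$ is a norm, and its dual is $\|V\|_*=(\nb^*(V)^2+m\,\nv_\bullet^*(V)^2)^{1/2}$.
\end{fact}

\begin{proof}
The first two claims follow directly from the definitions. For the third, $\nv_\coh$ is the restriction to Hermitian tuples of the trace norm on block columns. By Hahn--Banach, $\nv_\coh^*(V)$ is the least norm of an extension $B\mapsto\operatorname{Re}\sum_j\Tr(C_j^\dagger B_j)$, and that norm is $\|C\|_\col$. Finally, $\sqrt{\Lambda_m^\bullet}$ is the quotient norm, under addition, of the $\ell_2$-sum of $\nb$ and $\nv_\bullet/\sqrt m$.
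\end{proof}

We need two lemmas. The first limits how strongly a learner can respond to a change in $H$. The second describes the derivative of the matrix sine.

\begin{lemma}[Sensitivity of a learner]\label{lem:CR}
Consider an $m$-query learner in model $\bullet\in\{\af,\coh\}$ with bounded output $\hat c\in\R^r$. Its mean output $\mu(H)$ is a polynomial in $H$. If $\|H\|_\op\le1/2$, then for all Hermitian tuples $Y$ and all $z\in\R^r$,
\[
\Bigl|\sum_jD\mu_j(H)[Y_j]\Bigr|\le\sqrt{4m/3}\;\nv_\bullet^*(Y)\,\bigl(\E_H\|\hat c-z\|_2^2\bigr)^{1/2}.
\]
\end{lemma}

For Hermitian $G$ define
\[
\Phi_G(X)=\frac12\sum_{\pm}\int_0^1e^{\pm itG/2}\,X\,e^{\pm i(1-t)G/2}\,dt .
\]
By Duhamel's formula, the derivative of $\frac12\sin(G/2)$ in direction $X$ is $\frac14\Phi_G(X)$. We apply such maps to tuples entry by entry.

\begin{lemma}[Derivative of the sine]\label{lem:sine}
Let $G$ be a random Hermitian matrix with $\E G^2\preceq I$. With respect to each of $\nb^*$, $\nv^*_\af$ and $\nv^*_\coh$, the map $\Phi_G$ always has norm at most $1$, and $\E\Phi_G-\mathrm{id}$ has norm at most $1/2$.
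\end{lemma}

\begin{proof}[Proof that $R^\bullet_m\ge\Lambda^\bullet_m/70$, using Lemmas~\ref{lem:CR} and~\ref{lem:sine}]
Write $\Lambda=\Lambda_m^\bullet$, and take a learner with worst-case error $R$. Choose $V$ with $\|V\|_*=1$ and $\langle A,V\rangle=\sqrt\Lambda$. By Fact~\ref{fact:dual} there is a finite decomposition
\[
V=\nb^*(V)\sum_iq_i\,x_i\otimes H_i,\qquad q_i\ge0,\quad\sum_iq_i=1,\quad\|x_i\|_2\le1,\quad H_i\in\B .
\]
For independent standard Gaussians $g_i$, let
\[
G=\sum_i\sqrt{q_i}\,g_iH_i,\qquad H_g=\tfrac12\sin(G/2),\qquad c(g)=A(H_g).
\]
Then $\E G^2=\sum_iq_iH_i^2\preceq I$ and $\|H_g\|_\op\le1/2$. Introduce the directional derivatives and Gaussian variables
\[
\partial_j=\nb^*(V)\sum_i\sqrt{q_i}\,x_{ij}\frac{\partial}{\partial g_i},\qquad
\zeta_j=\nb^*(V)\sum_i\sqrt{q_i}\,x_{ij}\,g_i .
\]
They satisfy $\partial_jG=V_j$, so that $\partial_jH_g=\frac14\Phi_G(V_j)$, and $\E\|\zeta\|_2^2\le\nb^*(V)^2$. By Lemma~\ref{lem:sine},
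\begin{equation}\label{eq:signal}
\E\sum_j\partial_jc_j=\tfrac14\langle A,\E\Phi_G(V)\rangle
\ge\tfrac14\Bigl(\sqrt\Lambda-\sqrt\Lambda\,\|(\E\Phi_G-\mathrm{id})V\|_*\Bigr)\ge\frac{\sqrt\Lambda}8 .
\end{equation}

We now bound the same quantity from above. The bias $e(g)=\mu(H_g)-c(g)$ is smooth with bounded first derivatives, and $\|e(g)\|_2\le\sqrt R$. Gaussian integration by parts gives
\[
\Bigl|\E\sum_j\partial_je_j\Bigr|=\Bigl|\E\sum_j\zeta_je_j\Bigr|\le\nb^*(V)\sqrt R .
\]
Apply Lemma~\ref{lem:CR} at $H_g$ with $z=c(g)$ and $Y=\frac14\Phi_G(V)$. Since $\nv^*_\bullet(Y)\le\frac14\nv^*_\bullet(V)$, for every $g$ we obtain
\[
\Bigl|\sum_j\partial_j\bigl[\mu_j(H_g)\bigr]\Bigr|\le\sqrt{m/12}\;\nv^*_\bullet(V)\sqrt R .
\]
As $c(g)=\mu(H_g)-e(g)$, these two bounds and~\eqref{eq:signal} yield
\[
\frac{\sqrt\Lambda}8\le\Bigl(\nb^*(V)+\sqrt{m/12}\;\nv^*_\bullet(V)\Bigr)\sqrt R\le\sqrt{\tfrac{13}{12}R},
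\]
where the last step uses $\|V\|_*=1$. Hence $R\ge\frac{12}{13\cdot64}\Lambda\ge\Lambda/70$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:CR}]
We may assume that the learner makes exactly $m$ queries.

\emph{Ancilla-free queries.} Given the learner's internal randomness, the outcomes have likelihood $\prod_l\frac12(1+y_l\Tr(H\rho_l))$, where $\rho_l$ is determined by the earlier outcomes. So $\mu$ is a polynomial. The logarithmic derivative of the likelihood in direction $Y_j$ is
\[
s_j=\sum_{l=1}^m\frac{y_l\Tr(Y_j\rho_l)}{1+y_l\Tr(H\rho_l)} .
\]
Its terms are martingale differences with conditional variances $\Tr(Y_j\rho_l)^2/(1-\Tr(H\rho_l)^2)$. Every state $\rho$ satisfies $\sum_j\Tr(Y_j\rho)^2\le\nv_\af^*(Y)^2$, so $\sum_j\E s_j^2\le\frac43m\,\nv_\af^*(Y)^2$. Now apply Cauchy--Schwarz to the identity $D\mu_j(H)[Y_j]=\E[(\hat c_j-z_j)s_j]$.

\emph{Coherent queries.} Let $M_y=(I+yH)/2$. A query is implemented by the isometry
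\[
F=\sum_{y=\pm1}|y\rangle\otimes|y\rangle\otimes L_y,\qquad L_y=M_y^{1/2},
\]
whose last two registers go to the environment. After purifying the learner, the final state is $\Psi=U_mFU_{m-1}\cdots FU_0|0\rangle$. The isometries $U_l$ do not depend on $H$ or act on the environment, and the outputs $\hat c_j$ are commuting observables on the learner's registers. For arbitrary matrices $L_y$, tracing out the environment of a query leaves the map $X\mapsto\sum_y\Tr(L_y^\dagger L_yX)|y\rangle\langle y|$. So $\langle\Psi|(\hat c_j-z_j)|\Psi\rangle$ is a polynomial in the matrices $L_y^\dagger L_y$. In particular, $\mu$ is a polynomial.

Write $Y_j=\frac12(C_j+C_j^\dagger)$ with $\|C\|_\col=\nv^*_\coh(Y)$. Perturb $L_y$ in the direction $\frac y4M_y^{-1/2}C_j$, and let $\dot F_j$ and $\dot\Psi_j$ be the resulting derivatives. The derivative of $L_y^\dagger L_y$ is $yY_j/2$, exactly as if $H$ had moved in direction $Y_j$. Therefore
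\begin{equation}\label{eq:deriv}
D\mu_j(H)[Y_j]=2\operatorname{Re}\langle\dot\Psi_j|(\hat c_j-z_j)|\Psi\rangle .
\end{equation}
We compute
\[
F^\dagger\dot F_j=\sum_y\tfrac y4C_j=0,\qquad
\dot F_j^\dagger\dot F_j=\tfrac14C_j^\dagger(I-H^2)^{-1}C_j\preceq\tfrac13C_j^\dagger C_j .
\]
The vector $\dot\Psi_j$ is a sum of $m$ terms, each with one $F$ replaced by $\dot F_j$. Any two of them are orthogonal, since $F^\dagger\dot F_j$ appears in their inner product at the later of the two positions. The state entering a given query does not depend on $j$, so $\sum_j\|\dot\Psi_j\|^2\le\frac m3\|C\|_\col^2$. Summing~\eqref{eq:deriv} over $j$ and applying Cauchy--Schwarz proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sine}]
Suppose that a linear map $\Theta$ commutes with taking adjoints and satisfies $\|\Theta(C)\|_\col\le\kappa\|C\|_\col$ for all tuples $C$. In particular $\|\Theta(X)\|_\op\le\kappa\|X\|_\op$. Fact~\ref{fact:dual} then shows that $\Theta$ has norm at most $\kappa$ in all three dual norms. Both maps in the lemma commute with adjoints, so it suffices to bound them on block columns.

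For $\Phi_G$ this is immediate, since it is an average of left and right multiplications by unitaries. For the second map, fix $t$ and a sign, and put $a=\pm t/2$ and $a'=\pm(1-t)/2$. Then
\[
e^{iaG}Xe^{ia'G}-X=(e^{iaG}-I)Xe^{ia'G}+X(e^{ia'G}-I).
\]
For random matrices $L,L'$ and a fixed block column $C$, testing against unit vectors and using Cauchy--Schwarz gives
\[
\bigl\|\E[(I\otimes L)\,C\,L']\bigr\|_\op\le\|\E LL^\dagger\|_\op^{1/2}\,\|C\|_\col\,\|\E L'^\dagger L'\|_\op^{1/2}.
\]
Since $\E|e^{iaG}-I|^2\preceq a^2\,\E G^2\preceq a^2I$, the two terms contribute at most $|a|+|a'|=1/2$. Averaging over $t$ and the sign finishes the proof.
\end{proof}

\begin{proof}[Proof of the second inequality in Lemma~\ref{lem:width}]
It suffices to show that $w_m\le2\Lambda_m^\coh$. Let $B$ attain $\Lambda_m^\coh$. If $B=0$, then $w_m\le\nb(A)^2=\Lambda_m^\coh$. Otherwise take $\gamma$ and $\tau$ as in~\eqref{eq:tau}, and define the real-linear map
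\[
W(X)=\bigl(\operatorname{Re}\Tr(\tau^{-1/2}B_jX)\bigr)_{j\le r}
\]
on matrices with the Frobenius norm. By~\eqref{eq:tau}, the squares of its singular values sum to $\gamma^2$, so the $(m+1)$-st is at most $\gamma/\sqrt m$. For $H\in\B$ we have $B(H)=W(H\tau^{1/2})$ and $\|H\tau^{1/2}\|_F\le1$. Hence every $B(H)$ lies within $\gamma/\sqrt m$ of one space of dimension at most $m$. Therefore $\sqrt{w_m}\le\nb(A-B)+\gamma/\sqrt m\le(2\Lambda_m^\coh)^{1/2}$.
\end{proof}

\subsection{Lower bounds for random examples}\label{sec:exlb}

For random examples we need many targets that are separated from one another and yet all lie in a ball of comparable radius. We first build a packing without the second property.

\begin{lemma}\label{lem:packing}
Let $k\ge1$ and suppose that $w_{k-1}\ge\epsilon>0$. Then there is a seminorm $|\cdot|$ on Hermitian matrices with
\[
|H|\le\|H\|_\op\qquad\text{and}\qquad\sqrt{\epsilon/2}\;|H|\le\|f_H\|,
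\]
and a finite set $\cC\subseteq\B$ of size at least $e^{k/75}$ whose elements are at least $1/8$ apart in $|\cdot|$.
\end{lemma}

\begin{proof}[Proof of the lower bound on $R^\ex_m$, using Lemma~\ref{lem:packing}]
Let $k$ be the least positive integer with $w_k\le k/m$. Then $\min_j(w_j+j/m)\le2k/m$, so it suffices to prove $R_m^\ex\ge10^{-7}k/m$. By minimality of $k$, and because $w_0=1$, we have $w_{k-1}\ge\epsilon:=k/(2m)$. Take $|\cdot|$ and $\cC$ from Lemma~\ref{lem:packing}, let $M\ge2$ be the size of $\cC$, and put $\delta^2=k/(100m)$. Then $\|f_H\|\ge5\delta|H|$ for all $H$.

Measure the distance between $H$ and $H'$ by $\|f_H-f_{H'}\|$, and let $\cP$ be a maximal $\delta$-separated subset of $\B$. We claim that the points
\[
(31C+P)/32\in\B,\qquad C\in\cC,\ P\in\cP,
\]
are $\delta/32$-separated. This is clear for two points with the same $C$. Two points with different $C$ are at least $\frac{31}{256}-\frac2{32}=\frac{15}{256}$ apart in $|\cdot|$, so their distance exceeds $\delta/32$. Each point lies within $\delta$ of an element of $\cP$. By the pigeonhole principle, some element of $\cP$ has $M$ of the points within distance $\delta$. Halving this element and these points gives $H_0,H_1,\dots,H_M\in\frac12\B$ with
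\[
\|f_{H_i}-f_{H_0}\|\le\delta/2,\qquad\|f_{H_i}-f_{H_j}\|\ge\delta/64\qquad(1\le i\ne j\le M).
\]

Let $Q_i$ be the law of $m$ examples under $H_i$. For one example, the $\chi^2$-divergence from the law under $H_0$ is $\E[(f_{H_i}-f_{H_0})^2/(1-f_{H_0}^2)]\le\delta^2/3$. So $1+\chi^2(Q_i\|Q_0)\le e^{k/300}\le M^{1/4}$. Consider any rule for guessing $i$, and let $\pi_i$ be the probability that it outputs $i$ under $Q_0$. By Cauchy--Schwarz, its average success probability is at most
\[
\frac1M\sum_{i=1}^M\Bigl(\pi_i+\sqrt{(M^{1/4}-1)\,\pi_i}\Bigr)\le\frac1M+\sqrt{\frac{M^{1/4}-1}M}\le\frac12+\frac13 .
\]
Here we used $(x-1)/x^4\le27/256<1/9$. A hypothesis at distance less than $\delta/128$ from $f_{H_i}$ identifies $i$. Therefore $R_m^\ex\ge\frac16(\delta/128)^2\ge10^{-7}k/m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
We diagonalize the second moments of $\cD$ relative to a reference state $\sigma$, and then choose $\sigma$ so that the leading eigenoperators are evenly spread.

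\emph{Diagonalization.} Let $T$ be the map $H\mapsto f_H$ onto $\cL$. Put $J_\sigma(X)=\frac12(\sigma X+X\sigma)$. For a density matrix $\sigma\succ0$, define the inner product $\langle X,Y\rangle_\sigma=\Tr(XJ_\sigma(Y))$ on Hermitian matrices, so that $\langle H,H\rangle_\sigma=\Tr(\sigma H^2)\le\|H\|_\op^2$. Let $S_\sigma=TJ_\sigma^{-1}T^*$, an operator on $\cL$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$ and orthonormal eigenfunctions $v_j$. The matrices $V_j=\lambda_j^{-1/2}J_\sigma^{-1}T^*v_j$ are orthonormal for $\langle\cdot,\cdot\rangle_\sigma$, and
\begin{equation}\label{eq:svd}
f_H=\sum_j\sqrt{\lambda_j}\,\langle V_j,H\rangle_\sigma\,v_j .
\end{equation}
Truncating this sum after $k-1$ terms shows that $\lambda_k\ge w_{k-1}\ge\epsilon$, whatever $\sigma$ is.

\emph{Choice of $\sigma$.} Let $p:\R\to[0,1]$ be continuous, equal to $0$ up to $\epsilon/2$ and to $1$ from $\epsilon$ on. Let $\varphi(\lambda)=\int_0^\lambda p(x)x^{-1}dx$. Among all $\sigma=\frac12(\tau+I/N)$ with $\tau$ a density matrix, choose one that minimizes $\Tr\varphi(S_\sigma)$. Put
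\[
p_j=p(\lambda_j),\qquad s=\sum_jp_j\ge k,\qquad W_j=\sqrt{p_j}\,V_j,\qquad Q=\sum_jW_j^2 .
\]
The derivative of $S_\sigma$ in a direction $X$ is $-TJ_\sigma^{-1}J_XJ_\sigma^{-1}T^*$. Since $\varphi$ is continuously differentiable, the derivative of $\Tr\varphi(S_\sigma)$ is
\[
-\sum_j\varphi'(\lambda_j)\,\lambda_j\Tr(XV_j^2)=-\Tr(XQ).
\]
Minimality gives $\Tr(\tau'Q)\le\Tr(\tau Q)$ for every density matrix $\tau'$. Hence $\|Q\|_\op\le\Tr(\tau Q)\le2\Tr(\sigma Q)=2s$.

\emph{The packing.} Let $G=\sum_jg_jW_j$ with independent standard Gaussians $g_j$. Then
\[
\E G^4=Q^2+\sum_iW_iQW_i+\sum_{i,j}W_iW_jW_iW_j .
\]
The first two terms have norm at most $\|Q\|_\op^2$. So does the third, by the inequality $\|\sum X_a^2\|_\op\le\|\sum X_aX_a^\dagger\|_\op^{1/2}\|\sum X_a^\dagger X_a\|_\op^{1/2}$ applied to the matrices $W_iW_j$. Let $\xi$ be the outcome of drawing $G$ and measuring it in the state $\sigma$. Then $\E\xi^2=s$ and $\E\xi^4\le12s^2$. Taking $H=\operatorname{sign}(G)$ and using H\"older's inequality,
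\begin{equation}\label{eq:gw}
\E\max_{H\in\B}\langle G,H\rangle_\sigma\ge\E|\xi|\ge\frac{(\E\xi^2)^{3/2}}{(\E\xi^4)^{1/2}}\ge\sqrt{s/12}.
\end{equation}

Define $|H|^2=\sum_{j:\lambda_j>\epsilon/2}\langle V_j,H\rangle_\sigma^2$. The two required inequalities follow from Bessel's inequality and~\eqref{eq:svd}. Let $\cC$ be a maximal subset of $\B$ that is $1/8$-separated in $|\cdot|$. Each $\langle G,C\rangle_\sigma$ with $C\in\cC$ is a centered Gaussian of variance at most $1$. Also $\langle G,X\rangle_\sigma\le(\sum_jp_jg_j^2)^{1/2}|X|$ for every $X$. Approximating each $H$ by an element of $\cC$, we see that the left side of~\eqref{eq:gw} is at most $\sqrt{2\ln\#\cC}+\sqrt s/8$. Thus $\ln\#\cC\ge\frac s2\bigl(\frac1{\sqrt{12}}-\frac18\bigr)^2\ge k/75$.
\end{proof}

This completes the proof of Theorem~\ref{thm:risk}.

\subsection{Pauli-invariant distributions}\label{sec:pauli}

\begin{corollary}\label{cor:pauli}
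Suppose that $\cD$ is invariant under conjugation by Pauli operators. Let $s_m$ be the sum of the $m$ largest of the numbers $\lambda_P=\E\Tr(P\rho)^2$ with $P\in\{I,X,Y,Z\}^{\otimes n}$, or the sum of all of them if $m>4^n$. Then
\[
\frac{s_m}{140\,m}\le R_m^\coh\le\frac{4s_m}m .
\]
\end{corollary}

\begin{proof}
By invariance the functions $f_P$ are orthogonal. We may therefore use the basis $f_P/\sqrt{\lambda_P}$, over those $P$ with $\lambda_P>0$, and then $A_P=\sqrt{\lambda_P}\,P/N$.

Let $B$ agree with $A$ on the top $m$ Paulis and vanish elsewhere. Then $\nv_\coh(B)^2=s_m$. Every other $\lambda_P$ is at most $s_m/m$, so $\nb(A-B)^2\le s_m/m$ by Parseval. Hence $\Lambda_m^\coh\le2s_m/m$.

Next let $V_P=\sqrt{\lambda_P}\,P$ on the top $m$ Paulis and $V_P=0$ elsewhere. Then $\langle A,V\rangle=s_m$, while $\nb^*(V)\le\sqrt{ms_m}$ and $\nv^*_\coh(V)\le\sqrt{s_m}$. Hence $\Lambda_m^\coh\ge\langle A,V\rangle^2/\|V\|_*^2\ge s_m/(2m)$. Now apply Theorem~\ref{thm:risk}.
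\end{proof}

\begin{remark}[The models differ]
For Haar-random pure states, $\lambda_P=1/(N+1)$ for $P\ne I$. So $R_m^\coh=\Theta(N/m)$ once $m\ge N^2$. For ancilla-free queries take $V_P=P$ for $P\ne I$ and $V_I=0$. Then $\langle A,V\rangle=(N^2-1)/\sqrt{N+1}$, while $\nb^*(V)\le N^2$ and $\nv_\af^*(V)\le\sqrt N$. This gives $R_m^\af=\Omega(N^2/m)$ for $m\ge N^3$, which matches the bound $R_m^\ex\le N^2/m$. For this distribution and $m\ge N^3$, coherent queries lower the error by a factor of order $2^n$, while choosing unentangled inputs gains only a constant factor over random examples.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AD} F.~Albarelli and R.~Demkowicz-Dobrza\'nski. Probe incompatibility in multiparameter noisy quantum metrology. \emph{Phys. Rev. X} 12, 2022. arXiv:2104.11264.

\bibitem{ABS} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM} 62, 2015.

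\bibitem{BK} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2002.

\bibitem{Beigi} S.~Beigi. A new quantum data processing inequality. \emph{J. Math. Phys.} 54, 2013.

\bibitem{CO} K.~Chen and A.~Oufkir. Quantum channel tomography: optimal bounds in the near-boundary regime. arXiv:2611.03639, 2026.

\bibitem{CDHHLL} S.~Chen, J.~de Dios Pont, J.-T.~Hsieh, H.-Y.~Huang, J.~Lange, and J.~Li. Predicting quantum channels over general product distributions. arXiv:2409.03684, 2024.

\bibitem{DLM} D.~Donoho, R.~Liu, and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1990.

\bibitem{GL} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{GPSTW} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

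\bibitem{HM} U.~Haagerup and M.~Musat. On the best constants in noncommutative Khintchine-type inequalities. \emph{J. Funct. Anal.} 250, 2007.

\bibitem{HW} P.~Hausladen and W.~Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J. Mod. Opt.} 41, 1994.

\bibitem{HCP} H.-Y.~Huang, S.~Chen, and J.~Preskill. Learning to predict arbitrary quantum processes. \emph{PRX Quantum} 4, 2023. arXiv:2210.14894.

\bibitem{HKP} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Information-theoretic bounds on quantum advantage in machine learning. \emph{Phys. Rev. Lett.} 126, 2021.

\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery from indirect observations. \emph{Math. Stat. Learn.} 1, 2018.

\bibitem{Lewis} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 1978.

\bibitem{MB} A.~A.~Mele and L.~Bittel. Optimal learning of quantum channels in diamond distance. arXiv:2512.10214, 2025.

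\bibitem{MKSEF} J.~J.~Meyer, S.~Khatri, D.~Stilck Fran\c{c}a, J.~Eisert, and P.~Faist. Quantum metrology in the finite-sample regime. arXiv:2307.06370, 2023.

\bibitem{MP} V.~Milman and G.~Pisier. Banach spaces with a weak cotype 2 property. \emph{Israel J. Math.} 54, 1986.

\bibitem{MLW} H.~K.~Mishra, L.~Lami, and M.~M.~Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.

\bibitem{Pisier} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.

\end{thebibliography}

\end{document}
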